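\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ln}[1]{\|#1\|_{\mathcal{L}}}

\title{Worst-Case Stability Regions for Two-Dimensional Lossy Angle-Droop Networks with Time-Varying Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distribution systems with many distributed energy resources, the operating point is often moved before the previous transient has died out. Equilibrium-independent analysis certifies every operating point in a region, but it does not bound the trajectories when the operating point keeps moving. How much damping this takes in a large network with lossy lines has not been understood.

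This paper determines the worst-case trade-off, up to constant factors in the width of the region, for the first-order angle droop model with fixed voltages. We assume that line conductances, susceptances and time constants are bounded above and away from zero, and that $O(r^2)$ buses lie within $r$ lines of any bus. Let $n$ be the number of buses, $\lambda$ the common ratio of damping to time constant, and $N=\min\{n,1/\lambda\}$. If the initial state and the setpoints have line angles at most $c/\log^2(2+N)$, then no line passes its transfer limit, however fast the setpoints vary, and trajectories converge to each other exponentially. A feeder with two alternating $r/x$ ratios shows that this order is optimal. Hence the least damping that supports line angles $\theta$ on all such networks is $\exp(-\Theta(\theta^{-1/2}))$ as $\theta\to0$, whereas the passivity certificate asks for damping proportional to $\theta$. Without losses, or on networks that grow faster, the requirement can be as large as a power of $\theta$.
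\end{abstract}

\section{Introduction}

Solar generation, batteries and vehicle chargers change the power flows in a distribution system from one moment to the next. When these distributed energy resources (DERs) are connected through inverters under angle droop control, every new dispatch moves the equilibrium of the network~\cite{zhang}. An operator would like to have a region, described line by line, in which the setpoints can be moved freely without overloading any line during the transients.

Distribution lines are lossy, which rules out the usual energy functions~\cite{chiang}. Lyapunov functions for a given equilibrium can be computed from linear matrix inequalities~\cite{zhang} or learned by neural networks~\cite{huang}. For networks of Kuramoto type, D\"orfler and Bullo~\cite{dorfler} give synchronization conditions in which connectivity has to dominate the losses. Ojo, Laib and Lestas~\cite{ojo} prove local stability whenever every line is strictly within its transfer limit. Delabays and Bullo~\cite{delabays} prove semicontraction in a region whose width is set by the algebraic connectivity. That width is of order $n^{-2}$ on a feeder with $n$ buses, and the region need not be invariant. Bounded time-varying disturbances have been treated by input-output certificates computed for a given network~\cite{lee}.

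Our starting point is the work of Cui and Zhang~\cite{cui}. Motivated by time-varying equilibria, they use equilibrium-independent passivity~\cite{hines} to certify all equilibria in a line-by-line region at once, and they ask how the size of this region trades off against the damping. For line angles up to a small $\theta$, their certificate needs damping proportional to $\theta$, and it needs more as the losses grow. The certificate gives local exponential stability of each frozen equilibrium. It does not show that a trajectory stays where the passivity inequalities hold, so the case of moving setpoints is left open.

This paper determines the worst-case trade-off for arbitrarily moving setpoints in the model of~\cite{cui}. We consider lossy networks with bounded parameters and two-dimensional growth, and we require that no line ever passes its transfer limit. With $N$ the smaller of the network size and the inverse damping rate, the largest region that is safe on all such networks has width of order $1/\log^2N$. Equivalently, the damping needed for width $\theta$ is $\exp(-\Theta(\theta^{-1/2}))$. This is positive, although for frozen setpoints and small $\theta$ any positive damping is enough. It is also smaller than every power of $\theta$, and the losses are the reason: there are lossless radial networks with the same growth that need damping $\theta^{2+o(1)}$ or more.

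Two earlier lines of work lie behind the proofs. For constant natural frequencies, coupling that is not odd is known to help large oscillator arrays lock~\cite{kopell,sakaguchi,ostborn}, and the continuum limit is a viscous Hamilton--Jacobi equation~\cite{moroney}. For inviscid Hamilton--Jacobi equations in $\mathbb R^d$ with a bounded time-dependent potential, Khanin, Khmelev and Sobolevskii~\cite{kks1,kks2} showed that the velocity of a minimizer grows at most like a power of the logarithm of time, and that an accelerating potential attains this rate. We borrow from them both the use of dyadic time scales and the idea of repeated acceleration. The new steps are a smoothing inequality that holds on any graph with unequal $r/x$ ratios, and a way of producing the acceleration with setpoints that all satisfy the power flow equations.

\section{Model and Problem Formulation}

\subsection{Angle Droop Control with Lossy Lines}

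The network is a connected graph with $n\ge2$ buses. As in~\cite{zhang,cui}, voltage magnitudes are fixed at one per unit. A line $l=(i,j)$ has susceptance $b_l>0$ and conductance $g_l\ge0$. The power entering it at bus $i$ is $h_l(\delta_{ij})$, where $\delta_{ij}=\delta_i-\delta_j$ and
\[
h_l(u)=g_l(1-\cos u)+b_l\sin u .
\]
The injection at bus $k$ is $p_k(\delta)=\sum_{l=(k,j)}h_l(\delta_{kj})$, summed over all lines at $k$. Given setpoints $\delta^*(t)$, the angles obey
\begin{equation}\label{eq:bus}
\tau_k\dot\delta_k=-d_k(\delta_k-\delta_k^*)+p_k(\delta^*)-p_k(\delta),
\end{equation}
with time constants $\tau_k>0$ and damping coefficients $d_k>0$. We write $\|\cdot\|$ for the maximum norm, and
\[
\Ln{\delta}=\max_{l=(i,j)}|\delta_{ij}|,\qquad
\cS_\theta=\{\delta\in\mathbb R^n:\Ln{\delta}\le\theta\}.
\]

A guarantee stated only in terms of line angles forces the ratios $d_k/\tau_k$ to be equal. Indeed, take $\delta^*=0$ and $\delta(0)=A\one$, which both lie in every $\cS_\theta$. Since the injections are bounded,
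$\delta_{ij}(1)=A(e^{-d_i/\tau_i}-e^{-d_j/\tau_j})+O(1)$,
and this is unbounded in $A$ if the two ratios differ. We therefore set $d_k=\lambda\tau_k$ and call $\lambda>0$ the damping rate. With $H_k=p_k/\tau_k$, the model becomes
\begin{equation}\label{eq:dyn}
\dot\delta=-\lambda(\delta-\delta^*)+H(\delta^*)-H(\delta)+w .
\end{equation}
The additional input $w(t)$ represents unscheduled DER fluctuations and is zero unless stated otherwise. All inputs are piecewise continuous.

Let $Y_l=\sqrt{g_l^2+b_l^2}$ and $\beta_l=\arctan(b_l/g_l)$, with $\beta_l=\pi/2$ if $g_l=0$. Then
\begin{equation}\label{eq:deriv}
h_l'(u)=Y_l\sin(u+\beta_l),\quad h_l''(u)=Y_l\cos(u+\beta_l).
\end{equation}
The power received at the far end of line $l$ is largest at the angle $\beta_l$, which we call the \emph{transfer limit}. The states that respect all limits form the convex set
\[
\cD=\{\delta:|\delta_{ij}|\le\beta_l\text{ for every line }l=(i,j)\}.
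\]

We call a matrix a \emph{Laplacian} if its off-diagonal entries are nonpositive and its rows sum to zero. It need not be symmetric. By~\eqref{eq:deriv}, the Jacobian $H'(\delta)$ is a Laplacian on $\cD$. Integrating along a segment shows that for $\delta,\tilde\delta\in\cD$,
\begin{equation}\label{eq:secant}
H(\delta)-H(\tilde\delta)=L(\delta-\tilde\delta)\ \text{ for a Laplacian }L .
\end{equation}
We use the following standard fact repeatedly. Inequalities between vectors are entrywise.

\begin{lemma}[Maximum Principle]\label{lem:mp}
Let $L(t)$ be a bounded measurable family of Laplacians and let $\lambda\ge0$. If $\dot x+L(t)x+\lambda x\le r(t)\one$, then
\[
\max_kx_k(t)\le e^{-\lambda t}\max_kx_k(0)+\int_0^te^{-\lambda(t-s)}r(s)\,ds .
\]
\end{lemma}
\begin{proof}
The transition matrices of $\dot x=-L(t)x$ are nonnegative and have unit row sums. The claim follows by variation of constants.
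\end{proof}

\subsection{Stability Regions for Time-Varying Equilibria}

\begin{definition}[Safe Region]
The region $\cS_\theta$ is \emph{safe} if, for every $\delta(0)\in\cS_\theta$ and every setpoint signal with values in $\cS_\theta$, the solution of~\eqref{eq:dyn} stays in $\cD$ for all $t\ge0$.
\end{definition}

No dwell time or rate limit is imposed. Safety implies stability: by~\eqref{eq:secant} and Lemma~\ref{lem:mp}, two solutions that have the same inputs and stay in $\cD$ satisfy
\begin{equation}\label{eq:contract}
\|\delta(t)-\tilde\delta(t)\|\le e^{-\lambda t}\|\delta(0)-\tilde\delta(0)\| .
\end{equation}
In particular, if the setpoint stops moving, the state converges to it exponentially.

For $K\ge3$, let $\cC_K$ be the class of networks such that
\begin{itemize}
\item all $g_l$, $b_l$ and $\tau_k$ lie in $[1/K,K]$, and
\item for every $r\ge1$, at most $Kr^2$ buses lie within graph distance $r$ of any given bus.
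\end{itemize}
The second condition is what we mean by two-dimensional. It holds for a suitable $K$ when the buses are placed in the plane with bounded density and the lines have bounded length. Taking $r=1$ shows that degrees are less than $K$. The networks may be radial or meshed, and the $r/x$ ratios may differ from line to line.

Let $\lambda_K(\theta)$ be the infimum of the $\lambda_0>0$ such that $\cS_\theta$ is safe for every network in $\cC_K$ and every $\lambda\ge\lambda_0$. The main result gives both the size of the region and its price in damping.

\begin{thm}[Region Size and Control Effort]\label{thm:main}
Fix $K\ge3$ and write $N=\min\{n,1/\lambda\}$. There are constants $c,C>0$, depending only on $K$, such that the following hold.
\begin{enumerate}
\item[(a)] For every network in $\cC_K$ and every $\lambda>0$, the region $\cS_\theta$ is safe if $0<\theta\le c/\log^2(2+N)$. The trajectories stay in $\cD$ even under disturbances with $\|w(t)\|\le\theta$.
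\item[(b)] For every $n\ge2$ there is a path in $\cC_K$ with $n$ buses on which, for every $\lambda>0$, the region $\cS_\theta$ is not safe if $\theta\ge C/\log^2(2+N)$.
\item[(c)] For all sufficiently small $\theta>0$,
\[
e^{-C/\sqrt\theta}\le\lambda_K(\theta)\le e^{-c/\sqrt\theta}.
\]
\end{enumerate}
\end{thm}

For comparison, the region in~\cite[Lemma~2]{cui} equals $\cS_\theta$ when the tuning parameters there are $\alpha_l=(g_l/b_l)\tan\theta$. The diagonal of the matrix inequality in~\cite[Theorem~1]{cui} then requires
\[
d_k>\sum_{l=(k,j)}\frac{g_l^2\tan\theta}{4b_l\cos\theta}.
\]
Part (a) is proved in Section~\ref{sec:cert}, and parts (b) and (c) in Section~\ref{sec:sharp}.

\section{Stabilizing Effects of Line Losses}\label{sec:loss}

In this section and the next, $g_l>0$ for all lines. Fix $\epsilon>0$ with $\epsilon<\min\{\beta_l,\pi/2-\beta_l\}$ for every $l$. By~\eqref{eq:deriv}, each $h_l$ is increasing and strongly convex on $[-\epsilon,\epsilon]$. Define
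\[
a=\max_k\frac1{\tau_k}\sum_{l=(k,j)}\frac{Y_l}{\cos(\beta_l+\epsilon)} .
\]
Since $|h_l'|\le Y_l$, for all $z,\tilde z\in\mathbb R^n$ we have
\begin{equation}\label{eq:lip}
\|H(z)-H(\tilde z)\|\le a\Ln{z-\tilde z}\le2a\|z-\tilde z\| .
\end{equation}

\subsection{The Static Margin}

Let $\mu(z)=\max_kH_k(z)$ be the largest normalized injection. The \emph{static margin} of the network is
\[
M=\min\{\mu(z):\Ln z=\epsilon\}.
\]
The minimum exists because the constraint set is compact up to a common shift of the angles. It is positive because $\sum_k\tau_kH_k(z)$ is the total loss. Each $H_k$ is convex on $\cS_\epsilon$, so $M$ can be computed from two convex programs per line, one for each sign in the constraint $z_{ij}=\pm\epsilon$.

The next lemma says that in a two-dimensional lossy network, many small injections cannot add up to a large flow on one line.

\begin{lemma}[Size-Independent Static Margin]\label{lem:static}
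Let $\epsilon=\frac12\arctan K^{-2}$. There is $M_K>0$, depending only on $K$, such that $M\ge M_K$ for every network in $\cC_K$.
\end{lemma}
\begin{proof}
This $\epsilon$ is admissible because $2\epsilon\le\beta_l\le\pi/2-2\epsilon$ in $\cC_K$. Let $\Ln z=\epsilon$. For $\phi\in\mathbb R^n$ and $l=(i,j)$, put $X_l=(\phi_i^2+\phi_j^2)g_l(1-\cos z_{ij})$. Then
\[
\sum_k\phi_k^2p_k(z)=\sum_l\left[X_l+(\phi_i^2-\phi_j^2)b_l\sin z_{ij}\right].
\]
Using $(\phi_i+\phi_j)^2\le2(\phi_i^2+\phi_j^2)$ and $\sin^2u\le2(1-\cos u)$, the second term in the bracket has magnitude at most
\[
2b_l|\phi_i-\phi_j|\sqrt{X_l/g_l}\le\frac{X_l}2+\frac{2b_l^2}{g_l}(\phi_i-\phi_j)^2 .
\]
Since $p_k(z)\le K\mu(z)$, it follows that
\begin{equation}\label{eq:cacc}
\frac12\sum_lX_l\le K\mu(z)\sum_k\phi_k^2+2K^3\sum_l(\phi_i-\phi_j)^2 .
\end{equation}

We insert the logarithmic cutoff familiar from proofs of recurrence in two dimensions~\cite{lyons}. Choose an end of a line with $|z_{ij}|=\epsilon$, let $r_k$ be the distance from that bus to $k$, and for an integer $R\ge2$ set
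\[
\phi_k=\max\{0,\,1-\log(1+r_k)/\log R\}.
\]
On a line joining distances $r-1$ and $r$, the difference of $\phi$ is at most $1/(r\log R)$, and it vanishes if $r>R$. At most $K^24^{q+1}$ of these lines have $2^q\le r<2^{q+1}$. Hence~\eqref{eq:cacc} gives
\[
\frac{1-\cos\epsilon}{2K}\le K^2R^2\mu(z)+\frac{8K^5(1+\log_2R)}{\log^2R}.
\]
Choose $R$, depending only on $K$, so that the last term is at most half of the left side. Then $\mu(z)\ge(1-\cos\epsilon)/(4K^3R^2)$.
\end{proof}

\subsection{Smoothing of the Injections}

A \emph{free solution} is a solution of $\dot z=-H(z)$. Define the open set
\[
\cU=\{z:\Ln z<\epsilon,\ \mu(z)<M\},
\]
which contains the constant vectors. By the definition of $M$, a continuous curve that starts in $\cU$ has $\mu\ge M$ at the first time it leaves $\cU$.

Along a free solution,
\begin{equation}\label{eq:inj}
\tfrac{d}{dt}H(z)+H'(z)H(z)=0 ,
\end{equation}
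which is the consensus form of the frequency dynamics used in~\cite{dorfler,ainsworth}. By Lemma~\ref{lem:mp}, $\mu$ cannot increase while $z\in\cS_\epsilon$. So a free solution that starts in $\cU$ stays there, and $\mu$ is nonincreasing along it.

Losses give more than monotonicity. Two free solutions may be far apart and still have nearly the same bound on their injections, provided they have run for a time that is long compared with their distance.

\begin{lemma}[Smoothing by Losses]\label{lem:smooth}
Let $z$ and $\tilde z$ be free solutions starting in $\cU$, with $\|z(0)-\tilde z(0)\|\le A$. Then for every $s>0$,
\[
\mu(z(s))\le\mu(\tilde z(0))+2\sqrt{aA/s}.
\]
\end{lemma}

The bound does not involve the size or the connectivity of the network. The coefficient of $\mu(\tilde z(0))$ is exactly one, so the errors only add when the lemma is iterated. The auxiliary function in the proof is in the style of the Li--Yau gradient estimate~\cite{liyau}.

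\begin{proof}
Let $\zeta=z-\tilde z$. By~\eqref{eq:secant} and Lemma~\ref{lem:mp}, $\|\zeta(t)\|\le A$ for all $t\ge0$. Moreover,
\begin{equation}\label{eq:breg}
\dot\zeta+H'(z)\zeta=B:=H(\tilde z)-H(z)+H'(z)\zeta .
\end{equation}
Strong convexity of $h_l$ on $[-\epsilon,\epsilon]$ gives
\[
B_k\ge\frac1{2\tau_k}\sum_{l=(k,j)}Y_l\cos(\beta_l+\epsilon)\,\zeta_{kj}^2 .
\]
For any $\gamma>0$, the difference $h_l(z_{kj})-h_l(\tilde z_{kj})$ is at most
\[
Y_l|\zeta_{kj}|\le\frac\gamma2Y_l\cos(\beta_l+\epsilon)\,\zeta_{kj}^2+\frac{Y_l}{2\gamma\cos(\beta_l+\epsilon)} .
\]
Sum over the lines at $k$, divide by $\tau_k$, and use $\mu(\tilde z(t))\le\mu(\tilde z(0))$. This yields
\begin{equation}\label{eq:key}
H(z)\le\bar\mu\one+\gamma B,\qquad\bar\mu:=\mu(\tilde z(0))+\frac a{2\gamma}.
\end{equation}

Now set $Q=t(H(z)-\bar\mu\one)-\gamma\zeta$. By \eqref{eq:inj}--\eqref{eq:key} and $H'(z)\one=0$,
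\[
\dot Q+H'(z)Q=H(z)-\bar\mu\one-\gamma B\le0 .
\]
Lemma~\ref{lem:mp} gives $Q(s)\le\gamma A\one$, and therefore $\mu(z(s))\le\bar\mu+2\gamma A/s$. Optimizing over $\gamma$ completes the proof.
\end{proof}

\section{Stability Certification for Time-Varying Equilibria}\label{sec:cert}

\subsection{A Certificate for Any Lossy Network}

The following theorem makes no assumption on the topology. It turns the static margin into a guarantee for all setpoint signals. We write $\log_2^+x=\max\{0,\log_2x\}$.

\begin{thm}[Explicit Certificate]\label{thm:cert}
Suppose all $g_l>0$, and let $\epsilon$, $a$ and $M$ be as in Section~\ref{sec:loss}. Let $0<\theta\le\min_l\beta_l-\epsilon$ and $\omega\ge0$, and put
\[
\eta=4a\theta+2\omega,\qquad T=\min\{1/\lambda,\ n\epsilon/\eta\}.
\]
Assume that
\begin{equation}\label{eq:cert}
\sqrt{8a\eta}\,\big[3+\log_2^+(T\sqrt{a\eta})\big]<M .
\end{equation}
If $\delta(0)\in\cS_\theta$, $\delta^*(t)\in\cS_\theta$ and $\|w(t)\|\le\omega$ for all $t\ge0$, then $\Ln{\delta(t)}<\epsilon+\theta$ for all $t\ge0$. In particular, $\cS_\theta$ is safe.
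\end{thm}

\begin{proof}
\emph{Reduction to a bounded input.}
Let $\xi$ solve $\dot\xi=-\lambda(\xi-\delta^*)$ with $\xi(0)=\delta(0)$. Since $\cS_\theta$ is closed and convex, $\xi(t)\in\cS_\theta$. The difference $z=\delta-\xi$ satisfies $z(0)=0$ and
\begin{align*}
\dot z&=-\lambda z-H(z)+f_0,\\
f_0&=H(\delta^*)+H(z)-H(z+\xi)+w .
\end{align*}
By~\eqref{eq:lip}, $\|f_0\|\le2a\theta+\omega=\eta/2$. It suffices to show that $z$ never leaves $\cU$.

Suppose it first does so at time $\bar t$, so that $\mu(z(\bar t))\ge M$. Up to that time, \eqref{eq:secant} and Lemma~\ref{lem:mp} give $\|z\|\le\eta/(2\lambda)$. Hence, with $f=f_0-\lambda z$,
\begin{equation}\label{eq:forced}
\dot z=-H(z)+f,\qquad\|f\|\le\eta .
\end{equation}
Extend $z$ and $f$ by zero to negative times. For every $t\le\bar t$, the vector $z(t)$ is within distance $\eta T$ of a constant vector. If $T=1/\lambda$, the zero vector will do. If $T=n\epsilon/\eta$, we can take $z_1(t)\one$, because the graph is connected and $\Ln z\le\epsilon$.

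\emph{Comparison over dyadic time scales.}
For $j\ge0$ let $t_j=\bar t-2^{-j}T$, and let $z^j$ be the free solution that starts from $z(t_j)\in\cU$ at time $t_j$. Let $z^{-1}$ be a constant vector within $\eta T$ of $z(t_0)$. It is a free solution with $\mu=0$. By~\eqref{eq:secant}, \eqref{eq:forced} and Lemma~\ref{lem:mp},
\begin{equation}\label{eq:track}
\|z(t)-z^j(t)\|\le\eta(t-t_j),\qquad t_j\le t\le\bar t .
\end{equation}
Thus, for every $j\ge0$,
\[
\|z^j(t_j)-z^{j-1}(t_j)\|\le\eta2^{-j}T=2\eta(t_{j+1}-t_j).
\]
Lemma~\ref{lem:smooth}, applied to $z^j$ and $z^{j-1}$ on $[t_j,t_{j+1}]$, gives
\[
\mu(z^j(t_{j+1}))\le\mu(z^{j-1}(t_j))+\sqrt{8a\eta}.
\]
Adding these inequalities for $j=0,\dots,J$ and using that $\mu$ is nonincreasing along $z^J$, we get $\mu(z^J(\bar t))\le(J+1)\sqrt{8a\eta}$. Then~\eqref{eq:lip} and~\eqref{eq:track} give
\[
\mu(z(\bar t))\le(J+1)\sqrt{8a\eta}+2a\eta\,2^{-J}T .
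\]
For $J=\lceil\log_2^+(T\sqrt{a\eta})\rceil$, the last term is at most $2\sqrt{a\eta}$. So $\mu(z(\bar t))\le(J+2)\sqrt{8a\eta}<M$ by~\eqref{eq:cert}, a contradiction.
\end{proof}

\subsection{Size of the Certified Region}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\epsilon$ as in Lemma~\ref{lem:static}, and let $\omega=\theta\le\epsilon$. In $\cC_K$, the constant $a$ is bounded above and away from zero in terms of $K$. Hence $\eta$ is comparable to $\theta$ and $T\sqrt{a\eta}=O(N/\sqrt\theta)$. The left side of~\eqref{eq:cert} is therefore at most
\[
C_K\sqrt\theta\,\big[\log(2+N)+\log(2/\theta)\big].
\]
For $\theta\le c/\log^2(2+N)$, this tends to zero with $c$, uniformly in $N$. So for small $c$ we have $\theta\le\epsilon\le\min_l\beta_l-\epsilon$, and~\eqref{eq:cert} holds because $M\ge M_K$.
\end{proof}

The logarithm is absent for frozen setpoints. Let $\delta^*$ be constant, let $\delta(0),\delta^*\in\cS_\theta$ with $\theta<\epsilon$, and put $F=H(\delta)-H(\delta^*)$. While $\delta\in\cS_\epsilon$, convexity gives $H'(\delta)(\delta-\delta^*)\ge F$, and so
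\[
\dot F+H'(\delta)F+\lambda F\le0 .
\]
Lemma~\ref{lem:mp} and~\eqref{eq:lip} give $\mu(\delta)\le3a\theta$. If $3a\theta<M$, the trajectory never reaches the boundary of $\cS_\epsilon$, and it converges to $\delta^*$ by~\eqref{eq:contract}. In $\cC_K$ there is thus a fixed region in which every equilibrium attracts every state, for all $n$ and all $\lambda>0$. The next section shows that this property does not imply safety.

\section{Lower Bound on the Control Effort}\label{sec:sharp}

An \emph{alternating feeder} is a path with $b_l=\tau_k=1$ whose conductances alternate between two values $g_1>g_2>0$. The corresponding transfer limits satisfy $\beta_1<\beta_2<\pi/2$. In this section, constants depend only on $g_1$ and $g_2$.

\begin{thm}[Overload by Moving Setpoints]\label{thm:lower}
There are $\theta_0,C_0>0$ such that, for $0<\theta\le\theta_0$, the region $\cS_\theta$ is not safe on the alternating feeder whenever $\min\{n,1/\lambda\}\ge e^{C_0/\sqrt\theta}$.
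\end{thm}

The mechanism is as follows. On a stretch of the feeder with mean line angle $U$, a setpoint of size $\theta$ can shift flow between the two kinds of lines, which changes the losses by order $\theta U$. A pattern of such setpoints that travels with the stretch raises $U$ by order $\sqrt{\theta U}$ on a fixed fraction of it. After order $\theta^{-1/2}$ stages, the angle is of order one. We now carry this out.

\subsection{Periodic States}

Number the buses by consecutive integers, with $0$ near the middle, so that the line $(k,k+1)$ has conductance $g_1$ for even $k$. For $i=1,2$, let $\tilde h_i$ equal $h_i$ on $[-\beta_i,\beta_i]$ and continue it along its tangent lines outside this interval. Let $\tilde p_k$ be the resulting injections. They agree with $p_k$ on $\cD$, and $0\le\tilde h_i'\le Y_1$ on all of $\mathbb R$. The even and odd parts $E_i$ and $O_i$ of $\tilde h_i$ satisfy, for $u\ge0$,
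\[
E_i'(u)=g_i\sin\min\{u,\beta_i\},\quad O_i'(u)=\cos\min\{u,\beta_i\}.
\]

Consider a state and a setpoint of the form
\begin{equation}\label{eq:periodic}
\delta_k=Uk-(-1)^k\psi/2,\qquad\delta_k^*=-(-1)^k\sigma/2 .
\end{equation}
The state has line angles $u_1=U+\psi$ and $u_2=U-\psi$. At every interior bus,
\begin{align*}
\tilde p_k(\delta)&=E_1(u_1)+E_2(u_2)-(-1)^k[O_1(u_1)-O_2(u_2)],\\
p_k(\delta^*)&=(g_1+g_2)(1-\cos\sigma)-(-1)^k\,2\sin\sigma .
\end{align*}
Since $\cos\beta_2\le O_i'\le1$, the equation
\begin{equation}\label{eq:balance}
O_1(U+\psi)-O_2(U-\psi)=2\sin\sigma
\end{equation}
has a unique solution $\psi(U,\sigma)$. With this choice, $\tilde p_k(\delta)-p_k(\delta^*)$ has the same value at all interior buses, namely
\[
\Omega(U,\sigma)=E_1(u_1)+E_2(u_2)-(g_1+g_2)(1-\cos\sigma).
\]
The functions $E_i'$ and $O_i'$ are bounded and Lipschitz. Implicit differentiation shows that the same is true of the gradients of $\psi$ and $\Omega$.

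\begin{lemma}[Effect of the Setpoint]\label{lem:gain}
There is $c_1\in(0,1)$ such that $\partial_\sigma\Omega(U,\sigma)\ge c_1U$ whenever $0\le U\le3$ and $|\sigma|\le c_1U$.
\end{lemma}
\begin{proof}
Differentiating~\eqref{eq:balance} gives
\[
\partial_\sigma\Omega(U,0)=2\,\frac{E_1'(u_1)-E_2'(u_2)}{O_1'(u_1)+O_2'(u_2)} .
\]
If $U\le\beta_1$, then $\psi(U,0)=0$ and this equals $(g_1-g_2)\tan U$. If $U>\beta_1$, then both $u_1$ and $u_2$ exceed $\beta_1$, because $O_1(u_1)=O_2(u_2)$ and the increasing functions $O_1,O_2$ agree at $\beta_1$. Since $g_i\sin\beta_i=\cos\beta_i$, the derivative is then at least $\cos\beta_1-\cos\beta_2>0$. So $\partial_\sigma\Omega(U,0)$ is at least a positive multiple of $U$ on $[0,3]$. The claim follows because $\partial_\sigma\Omega$ is Lipschitz.
\end{proof}

\subsection{A Cascade of Plane Waves}

A state that is locally of the form~\eqref{eq:periodic} should have a slowly varying profile $\Phi(x,t)$ that solves $\Phi_t+\Omega(\Phi_x,\sigma)=0$. The next lemma constructs a smooth solution whose slope grows from $\theta$ to at least $2$.

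\begin{lemma}[Amplifying Profile]\label{lem:cascade}
For all sufficiently small $\theta$, there are a time $s_0\in[\theta^{-3},e^{C/\sqrt\theta}]$, a smooth function $\Phi(x,t)$ and a $C^1$ function $\sigma(x,t)$ on $\mathbb R^2$ with the following properties.
\begin{enumerate}
\item[(i)] $\Phi_t+\Omega(\Phi_x,\sigma)=0$, $0<\Phi_x\le3$ and $|\sigma|\le\theta$.
\item[(ii)] $\Phi_x=\theta$ and $\sigma=0$ at time $t=-s_0$.
\item[(iii)] $\Phi(0,0)=0$, and $\Phi(x,0)\ge2x$ for $0\le x\le c\theta^{-5/2}$.
\item[(iv)] The first derivatives of $\Phi_x$ and $\sigma$ are bounded by $C\rho(t)$, where $\rho(t)=\theta^{-1}/\max\{|t|,\theta^{-3}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Omega_0(U)=\Omega(U,0)$, and let $C_1$ be a Lipschitz constant for $\Omega_0'$. Let $\kappa\in(0,1/2]$ be a constant to be fixed below. Until then, implied constants do not depend on $\kappa$. Define
\[
U_0=\theta,\quad\Delta_j=\kappa\sqrt{\theta U_j},\quad U_{j+1}=U_j+\Delta_j ,
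\]
and let $J$ be the first index with $U_J\ge2$. We have $\Delta_j\le\kappa U_j$. This implies $U_J\le3$, $\Delta_{j+1}\le2\Delta_j$ and $\sqrt{U_{j+1}}-\sqrt{U_j}\ge\kappa\sqrt\theta/3$. In particular $J\le6/(\kappa\sqrt\theta)$.

Put $v_j=\Omega_0'(U_j)$, $q=2(2+C_1)$ and $s_j=q^{J-j}\theta^{-3}$, and define the parallelograms
\[
\Pi_j=\{(x,t):|t|\le s_j,\ |x-v_jt|\le\Delta_js_j\}.
\]
Since $|v_{j+1}-v_j|\le C_1\Delta_j$, every point of $\Pi_{j+1}$ satisfies
\[
|x-v_jt|\le(2+C_1)\Delta_js_{j+1}=\Delta_js_j/2 .
\]
Hence $\Pi_{j+1}\subset\frac12\Pi_j$. Fix a smooth function $\chi$ that equals one on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Set
\begin{align*}
\chi_j(x,t)&=\chi\Big(\frac{x-v_jt}{\Delta_js_j}\Big)\chi\Big(\frac t{s_j}\Big),\\
P_j(x,t)&=U_jx-\Omega_0(U_j)t,\\
\Phi&=P_0+\sum_{j=0}^{J-1}\chi_j\,(P_{j+1}-P_j).
\end{align*}
Then $\Phi=P_0$ outside $\Pi_0$ and near $t=-s_0$, and $\Phi=P_J$ on $\Pi_J$.

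On $\Pi_j\setminus\Pi_{j+1}$ with $j<J$, we have $\Phi=P_j+\chi_j(P_{j+1}-P_j)$. By Taylor's formula,
\[
P_{j+1}-P_j=\Delta_j(x-v_jt)+\gamma_j\Delta_j^2t,\qquad|\gamma_j|\le C_1/2 .
\]
In the variables $X=(x-v_jt)/(\Delta_js_j)$ and $S=t/s_j$, this gives $\Phi=P_j+\Delta_j^2s_jG_j(X,S)$, where $G_j=\chi(X)\chi(S)(X+\gamma_jS)$ has uniformly bounded first and second derivatives. Therefore
\begin{align*}
\Phi_x&=U_j+\Delta_j\partial_XG_j,\\
\Phi_t&=-\Omega_0(U_j)-v_j\Delta_j\partial_XG_j+\Delta_j^2\partial_SG_j ,
\end{align*}
and the second derivatives of $\Phi$ are $O(1/s_j)$. In $\Phi_t+\Omega_0(\Phi_x)$, the terms of first order in $\Delta_j$ cancel by the choice of $v_j$. Thus
\[
|\Phi_x-U_j|=O(\kappa U_j),\quad|\Phi_t+\Omega_0(\Phi_x)|=O(\kappa^2\theta U_j).
\]
We can now fix $\kappa$ so small that, everywhere,
\[
\theta/2\le\Phi_x\le3,\qquad|\Phi_t+\Omega_0(\Phi_x)|<\tfrac12c_1^2\,\theta\,\Phi_x .
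\]

By Lemma~\ref{lem:gain}, $\Omega(\Phi_x,\cdot)$ has derivative at least $c_1\Phi_x$ on the interval $|\sigma|\le c_1\theta/2$. So exactly one $\sigma$ in the interior of this interval solves the equation in (i). It vanishes where $\Phi=P_0$ locally, which gives (ii). By the implicit function theorem, $\sigma$ is $C^1$, and its gradient is at most $C/\theta$ times the norm of the Hessian of $\Phi$. Since $s_j\ge\max\{|t|,\theta^{-3}\}$ on $\Pi_j$, this proves (iv). Property (iii) holds because $\Delta_Js_J\ge\kappa\theta^{-5/2}$. Finally, $s_0=q^J\theta^{-3}\le e^{C/\sqrt\theta}$.
\end{proof}

\subsection{From the Profile to the Feeder}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We shift time so that the experiment runs on $[-s_0,0]$. With $\Phi$, $\Phi_x$ and $\sigma$ evaluated at $(k,t)$, define
\begin{align*}
\delta_k^*(t)&=-(-1)^k\sigma/2,\\
\hat\delta_k(t)&=\Phi-(-1)^k\psi(\Phi_x,\sigma)/2 .
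\end{align*}
By Lemma~\ref{lem:cascade}(i), $\delta^*(t)\in\cS_\theta$. By (ii) and $\psi(\theta,0)=0$, also $\hat\delta(-s_0)\in\cS_\theta$. Let $\delta$ solve~\eqref{eq:dyn} with this setpoint and initial state, and suppose that it stays in $\cD$. Then $p(\delta)=\tilde p(\delta)$.

Put $C_2=4Y_1+1$ and $R=\lceil(C_2+1)s_0\rceil$. If $C_0$ is large enough, the hypothesis ensures that $\lambda\le s_0^{-2}$ and that the feeder contains all buses with $|k|\le R$. At these buses $|\hat\delta_k|=O(s_0)$, since $\Phi(0,0)=0$ and $\Phi$ has bounded gradient.

By (iv), on the two lines at bus $k$, the angles of $\hat\delta$ and $\delta^*$ differ by $O(\rho)$ from those of the periodic pair~\eqref{eq:periodic} with $U=\Phi_x(k,t)$ and $\sigma=\sigma(k,t)$. Also $\frac d{dt}\hat\delta_k=\Phi_t+O(\rho)$. So (i) gives
\[
\tfrac d{dt}\hat\delta_k+\tilde p_k(\hat\delta)-p_k(\delta^*)=O(\rho),\qquad|k|<R .
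\]
Because $0\le\tilde h_i'\le Y_1$, the error $\zeta=\delta-\hat\delta$, restricted to $|k|\le R$, satisfies
\[
\dot\zeta+L(t)\zeta+\lambda\zeta=r(t).
\]
Here $L$ is a tridiagonal Laplacian with off-diagonal entries in $[-Y_1,0]$, and $r_k=O(\rho+\lambda s_0)$ for $|k|<R$. We take the rows $k=\pm R$ of $L$ to be zero. Since the injections are bounded, $|r_{\pm R}|\le C_3$ for a constant $C_3$.

To absorb the two end terms, let
\[
W_k(t)=C_3\exp\big(C_2(t+s_0)+|k|-R\big).
\]
Then $LW\ge-2(e-1)Y_1W\ge-4Y_1W$, so $\dot W+LW+\lambda W\ge W$. Also $W_{\pm R}\ge C_3$. Applying Lemma~\ref{lem:mp} to $\zeta-W$ and to $-\zeta-W$ gives
\[
|\zeta_k(0)|\le W_k(0)+C\int_{-s_0}^0\rho(t)\,dt+C\lambda s_0^2 .
\]
For $|k|\le s_0$ we have $W_k(0)\le C_3$. The integral equals $\theta^{-1}(1+\log(\theta^3s_0))=O(\theta^{-3/2})$. Now take $k=\lfloor c\theta^{-5/2}\rfloor$ as in (iii). For small $\theta$ we have $k\le s_0$ and
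\[
\delta_k(0)-\delta_0(0)\ge2k-O(\theta^{-3/2})>\pi k/2 .
\]
Some line between buses $0$ and $k$ then has an angle above $\pi/2$, which contradicts $\delta(0)\in\cD$.
\end{proof}

The setpoints in this proof are small and slow: $\|\delta^*\|\le\theta$ and $\|\dot\delta^*\|=O(\theta^2)$. The overload comes from their coordination over a long time.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
The alternating feeder with $g_1=1$ and $g_2=1/2$ belongs to $\cC_K$. If a region $\cS_\theta$ is not safe, neither is any larger one. For large $N$, part (b) follows from Theorem~\ref{thm:lower} with $\theta=C_0^2/\log^2N$. For the remaining bounded range of $N$, choose $C$ so that $C/\log^2(2+N)>\pi/2$, in which case $\cS_\theta\not\subset\cD$.

The lower bound in (c) is Theorem~\ref{thm:lower} for a long enough feeder. The upper bound follows from (a) and $N\le1/\lambda$, after adjusting the constants.
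\end{proof}

\section{Case Study: The Role of Losses and Geometry}

We examine analytically a family of radial networks with identical lines. It shows that Theorem~\ref{thm:main}(c) fails if the losses are removed, and also if the growth exponent $2$ is increased. A constant setpoint is enough in both cases.

\subsection{The Test Networks}

Fix $D\in[2,3]$ and a depth $R\ge1$. Let $n_0=1$ and $n_r=2^{\lceil(D-1)\log_2r\rceil}$ for $1\le r\le R$, so that $r^{D-1}\le n_r<2r^{D-1}$. Take a rooted tree in which each bus at depth $r<R$ has $n_{r+1}/n_r$ children. The \emph{double tree} consists of two copies of it and a tie line between the roots. All lines have $b_l=1$ and $g_l=g$, and all $\tau_k=1$.

Every ball of radius $r\ge1$ contains $O(r^D)$ buses, with an absolute constant. If its center has depth $j\le2r$, all its buses have depth at most $3r$. If $j>2r$, the ball lies among the descendants of one bus at depth $j-r$, so it meets each of at most $2r+1$ levels in at most $2\cdot3^{D-1}$ buses.

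\subsection{Polynomial Lower Bounds on the Damping}

\begin{thm}[Losses and Quadratic Growth Are Needed]\label{thm:tree}
For each $D\in[2,3]$ there is $c>0$ such that the following hold for all sufficiently small $\theta$.
\begin{enumerate}
\item[(a)] If $D=2$ and $g=0$, there is a double tree on which $\cS_\theta$ is not safe for any $\lambda\le c\theta^2/\log^3(1/\theta)$.
\item[(b)] If $D>2$ and $0\le g\le c$, there is a double tree on which $\cS_\theta$ is not safe for any $\lambda\le c\theta^D$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\nu=\sum_{r=0}^Rn_r$, $\ell=1+\sum_{r=1}^R1/n_r$ and $A=20\ell$. Assume $Ag\le1/16$ and $\lambda\le1/\nu$. Take $\delta^*=0$. At depth $r$, let the initial angle be $\min\{A,\theta r\}$ in the first copy and its negative in the second. Suppose that the solution stays in $\cD$. By symmetry it is constant on each level of each copy, and by~\eqref{eq:contract}, $\|\delta(t)\|\le Ae^{-\lambda t}$.

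Define $y_k=Ae^{-\lambda t}-\delta_k$ in the first copy and $y_k=Ae^{-\lambda t}+\delta_k$ in the second. Then $0\le y_k\le2A$ and $\dot y_k=\pm p_k(\delta)-\lambda y_k$, with the plus sign in the first copy. Let $V=\frac12\sum_ky_k^2$, let $\mathcal E$ be the sum of the squared angles of all lines except the tie, and let $Z$ be the sum of $y$ at the two roots.

A line other than the tie, with angle $|u|\le\pi/2$, contributes to $\dot V$ at most
\[
-u\sin u+4Ag(1-\cos u)\le-\Big(\frac2\pi-\frac18\Big)u^2\le-\frac{u^2}2 .
\]
The power at either end of the tie has magnitude at most $2$. Hence $\dot V\le-\mathcal E/2+2Z$.

In one copy, write $\bar y_r$ for the value of $y$ at depth $r$, and choose $j$ to minimize it. Then $\bar y_j^2\le\nu^{-1}\sum_rn_r\bar y_r^2$. The Cauchy--Schwarz inequality applied to $\bar y_0=\bar y_j+\sum_{r=1}^j(\bar y_{r-1}-\bar y_r)$ gives
\[
\bar y_0^2\le\ell\Big(\frac1\nu\sum_rn_r\bar y_r^2+\sum_{r\ge1}n_r(\bar y_{r-1}-\bar y_r)^2\Big).
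\]
Adding over the two copies yields $Z^2/2\le\ell(2V/\nu+\mathcal E)$. Therefore
\[
\dot V\le V/\nu-Z^2/(4\ell)+2Z .
\]
For $t\le\nu$, the limit on the tie angle gives $Z\ge2A/e-\pi/2\ge12\ell$, and so $\dot V\le V/\nu-12\ell$. If $V(0)\le\ell\nu$, then $V$ decreases at rate at least $11\ell$ and is negative at $t=\nu$, which is impossible.

It remains to choose $R$. Initially $y$ vanishes beyond depth $A/\theta$, so $V(0)=O(\ell^{D+2}\theta^{-D})$, while $\nu$ is comparable to $R^D$. Thus $V(0)\le\ell\nu$ holds once $R^D\ge C\ell^{D+1}\theta^{-D}$ for an absolute constant $C$. If $D=2$, then $\ell\le2+\log R$, and we can take $R$ of order $\theta^{-1}\log^{3/2}(1/\theta)$. This proves (a). If $D>2$, then $\ell$ is bounded in terms of $D$. So $Ag\le1/16$ for small $c$, and we can take $R$ of order $1/\theta$. This proves (b).
\end{proof}

\section{Conclusion}

For two-dimensional lossy networks with bounded parameters, the worst-case region in which angle droop setpoints can move freely has width of order $1/\log^2\min\{n,1/\lambda\}$ when this minimum is large. Moving equilibria therefore need damping that frozen equilibria do not, but line losses make the amount smaller than any power of the width. Theorem~\ref{thm:cert} gives a certificate for any given lossy network from convex programs.

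The results concern the first-order model with fixed voltages. The lower bounds show that a line passes its transfer limit, and do not describe the motion afterwards. The constants in Theorem~\ref{thm:main} have not been optimized, and $c$ can be very small, so the improvement over~\cite{cui} is asymptotic. Extending the trade-off to models with inertia or voltage dynamics remains open.

\end{document}
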